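\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{hypA}{Hypothesis $(A)$}
\newtheorem*{hypL}{Hypothesis $(L)$}
\newtheorem*{hypK}{Hypothesis $(K)$}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathcal K}
\newcommand{\bw}{\mathbf w}
\newcommand{\SOP}{\mathcal{SOP}}
\newcommand{\GEff}{\mathcal G\mathrm{Eff}}
\newcommand{\REff}{\mathcal R\mathrm{Eff}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Lev}{Lev}
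\DeclareMathOperator{\Ls}{Ls}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\dist}{dist}

\title{A scalarization principle for the stability of\\ set-valued variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} In this work, we determine the limit of a sequence of set-valued minimization problems whose objectives are local energies. The objective, the admissible domain and the ordering cone may all vary, and no convexity in the decision variable is assumed. We prove that the values asymptotically attainable near a given point form a convex family of sets, which is described exactly by the scalar $\Gamma$-limits of finite sums of support functions. For equicoercive problems, the upper images converge under all bounded continuous perturbations if and only if these scalar limits exist, and this always happens along a subsequence. The principle holds for bulk energies in every dimension, and for linear-growth, free-discontinuity and phase-field energies in dimension at least two. It fails for free discontinuities in dimension one. We also characterize Larrouy's Gamma-cone convergence and show that, for periodic isotropic conductors in the plane, it holds only when all the coefficient sets are homothetic.

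\section{Introduction}

Many design problems ask for a field, such as a temperature or an arrangement of phases, which performs well for several energies at once. If the costs are also uncertain, the outcome of a decision is a set of cost vectors, and outcomes are compared through the set relations of Kuroiwa \cite{KUR01}. When the data involve a small parameter, one would like to replace the problem by its limit. For a single energy this is the role of De Giorgi's $\Gamma$-convergence (see \cite{BDF98,DAL93}), which rests on two facts: minimizers pass to the limit, and a limit always exists along a subsequence.

In set-valued optimization, the first fact has been studied extensively since Guti\'errez \textit{et al.} \cite{GMM16} formulated external and internal stability for the set approach. Variational convergences were proposed by Oppezzi and Rossi \cite{ORO08} for vector-valued maps, and by Geoffroy \textit{et al.} \cite{GMN17}, Karuna and Lalitha \cite{KLA19} and Hern\'andez and L\'opez \cite{HLO22} for set-valued maps. Building on the set order topology of \cite{GLA22}, Larrouy \cite{LAR25} introduced the Gamma-cone convergence and derived from it the stability of strong level sets and of minimal solutions. He also asked what happens when the cone is perturbed. These stability results take a limit map as given. In an application, however, one first has to know whether there is a limit and how to compute it. We shall see that even for the homogenization of Dirichlet integrals there is usually no limit map at all.\\

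\noindent We answer both questions for local energies with compact values in $\R^q$. The object we pass to the limit is the graph of Larrouy's strong level sets. Its limit assigns to each point $u$ a \emph{family} $E(u)$ of sets, namely the heights that can be reached asymptotically by sequences tending to $u$. Put $\sigma_A(w)=\min_{z\in A}\langle w,z\rangle$. Our main result, Theorem \ref{th:main}, states that
\[
A\in E(u)\iff \sum_{i=1}^k\sigma_A(w_i)\ \ge\ \Big(\Gamma\text{-}\lim_{n}\sum_{i=1}^k\sigma_{F_n(\cdot)}(w_i)\Big)(u)\quad\text{for all $k$ and all }w_1,\dots,w_k\in\inte C^+,
\]
and that $E$ exists exactly when these scalar limits exist. Scalar $\Gamma$-convergence theorems therefore lift to multiobjective and set-valued problems. The lift recovers the whole limit Pareto front, including the nonconvex parts that cannot be found by minimizing weighted sums. From it we deduce a necessary and sufficient condition for stability with varying cones (Theorem \ref{th:converse}), an integral representation of the limit (Theorem \ref{th:rep}) and a minimax formula for $\Gamma$-limits (Corollary \ref{cor:minimax}). Under a coercivity condition, Gamma-cone convergence is the special case where the scalar limits are additive in the weights (Theorem \ref{th:gammacone}). Theorem \ref{th:rigid} shows that this case is exceptional.

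Several ingredients are classical. Scalarization by support functions is standard in set optimization (see Jahn \cite{JAH15}), and Visetti and Heyde \cite{VHE19} use weighted sums for a fixed multiobjective variational problem. Once the limit is available, our stability arguments follow the pattern known for cone extremal points \cite{ARI93,TSA80}. Convexification through Lyapunov's theorem is familiar from Aumann integrals \cite{AUM65} and from relaxation theory \cite{ETE76}. The scheme ``cut and paste, then separate'' is the one used by Kinderlehrer and Pedregal \cite{KPE94} for gradient Young measures, and the pasting relies on De Giorgi's slicing. To our knowledge, the scalarization principle for arbitrary sequences of local energies is new even for two real-valued criteria.\\

\noindent Section \ref{sec:prelim} fixes the notation. In Section \ref{sec:level}, we introduce the level convergence and prove the scalarization principle. Section \ref{sec:stab} deals with minimal solutions. In Section \ref{sec:energies}, we verify our hypotheses for four classes of energies, study homogenization, and give two examples showing that the principle is sharp. Section \ref{sec:conclusion} lists some open questions.

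\section{Preliminaries and notations}\label{sec:prelim}

\subsection{Background materials}

In what follows, $X$ is a separable metric space, $Z=\R^q$, and $C\subset Z$ is a closed convex cone which is solid and pointed. Its dual cone $C^+$ is then solid as well. We fix $e\in\inte C$. For nonempty $A,B\subset Z$, the large and the strict lower preorders of \cite{LAR25} are
\[
A\preceq B\iff B\subset\cl(A+C),\qquad A\prec B\iff A+te\preceq B\ \text{ for some }t>0 .
\]
We write $A\approx B$ if $A\preceq B\preceq A$. A sequence $A_n$ tends to $A$ in the set order topology $\tau^C$ if, for each $t>0$, one has $A-te\prec A_n\prec A+te$ eventually. The symbols $\Li$ and $\Ls$ denote the lower and upper Painlev\'e--Kuratowski (PK) limits.

Let $\K$ be the separable space of nonempty compact subsets of $Z$ with the Hausdorff distance $d_H$, let $\K_c$ be its closed subset of convex sets, and put $\|A\|=\max_{z\in A}|z|$. Unless $\tau^C$ is mentioned, convergence in $\K$ refers to $d_H$. We use the following facts freely (see \cite[Chapter 1]{SCH14}). Bounded sequences in $\K$ have convergent subsequences. The support function
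\[
\sigma_A(w):=\min_{z\in A}\langle w,z\rangle
\]
is continuous in $(A,w)$, and it is additive and positively homogeneous in $A$. The map $A\mapsto\sigma_A$ is a bijection from $\K_c$ onto the finite superlinear functions on $Z$. If $A\preceq B$, then $\sigma_A\le\sigma_B$ on $C^+$. Conversely, by separation,
\begin{equation}\label{eq:sep}
A\in\K_c,\ B\in\K,\ \sigma_A\le\sigma_B\text{ on a dense subset of }C^+\quad\Longrightarrow\quad A\preceq B .
\end{equation}

Throughout, $C_n$ are closed convex cones which PK-converge to $C$, and $\preceq_n,\prec_n$ are the associated relations. The next lemma also applies along subsequences and to the constant sequence $C_n=C$.

\begin{lemma}[Varying cones]\label{lem:cones}
Let $A_n\to A$ and $B_n\to B$ in $\K$.
\begin{itemize}
\item[$(a)$] For $w\in\inte C^+$ there is $c>0$ such that $\langle w,z\rangle\ge c|z|$ on $C_n$ for all large $n$.
\item[$(b)$] There is $\rho>0$ such that, for all large $n$, all $t\geq0$ and all $A',B'\in\K$, the inequality $d_H(A',B')\le\rho t$ implies $A'\preceq_nB'+te$.
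\item[$(c)$] If $A_n\preceq_nB_n$ for all $n$, then $A\preceq B$.
\item[$(d)$] If $A\preceq B$, there are $t_n\to0$ such that $A_n\preceq_nB_n+t_ne$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
If $(a)$ failed, unit vectors of $C_n$ would cluster at a unit vector $z\in C$ with $\langle w,z\rangle\le0$, which is impossible.

For $(b)$, choose $\rho$ so that $C$ contains the closed ball of centre $e$ and radius $2\rho$. It suffices to show that $C_n$ eventually contains the closed ball of centre $e$ and radius $\rho$. Otherwise, separation gives unit vectors $w_n\in C_n^+$ with $\langle w_n,e\rangle<\rho$ for infinitely many $n$. A cluster point $w$ belongs to $C^+$ because $C\subset\Li C_n$. This contradicts $e-2\rho w\in C$.

For $(c)$, write $b\in B$ as the limit of $b_n=a_n+c_n\in B_n$ with $a_n\in A_n$ and $c_n\in C_n$. Along a subsequence, $a_n\to a\in A$ and $c_n\to b-a\in C$.

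If $(d)$ failed, there would be $t>0$ and, along a subsequence, points $b_n\in B_n$ with $b_n+te\notin A_n+C_n$ and $b_n\to a+c$, where $a\in A$ and $c\in C$. Take $a_n\in A_n$ and $c_n\in C_n$ tending to $a$ and $c$. Then $b_n+te-a_n-c_n\to te$, so this vector eventually lies in $C_n$ by the proof of $(b)$. This is a contradiction.
\end{proof}

\noindent After discarding finitely many indices, we may thus assume that $C_n$ is pointed, that $e\in\inte C_n$ and that $(b)$ holds, for every $n$.

\subsection{Minimality concepts}

Let $F$ be a map with nonempty values in $Z$, defined on a set $D$, and let $\SOP(F,C,D)$ be the problem of minimizing $F$ over $D$. We follow the terminology of \cite{LAR25}. The \emph{strong level set} at height $A$ is $\Lev_A(F):=\{u\in D\mid F(u)\preceq A\}$.

\begin{definition}[Minimal solutions]
A point $u\in D$ is Geoffroy minimal if $v\in D$ and $F(v)\preceq F(u)$ imply $F(u)\preceq F(v)$. It is relaxed minimal if no $v\in D$ satisfies $F(v)\prec F(u)$. These points form the sets $\GEff(F,C,D)$ and $\REff(F,C,D)$. The problem has the domination property if $\Lev_{F(u)}(F)$ meets $\GEff(F,C,D)$ for every $u\in D$.
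\end{definition}

\noindent For compact values, Geoffroy minimality coincides with Pareto minimality and implies relaxed minimality. The domination property plays the role of Hypothesis $(H)$ in \cite{LAR25}. It follows from compactness by a classical argument (compare \cite{BOR83}).

\begin{proposition}[Domination]\label{prop:dom}
Let $D$ be a metric space. If $\Lev_{F(u)}(F)$ is compact for every $u\in D$, then $\SOP(F,C,D)$ has the domination property.
\end{proposition}

\begin{proof}
Order the nonempty compact sets $\Lev_{F(v)}(F)$, $v\in\Lev_{F(u)}(F)$, by inclusion. The members of a chain have a common point $v'$, and they all contain $\Lev_{F(v')}(F)$. By Zorn's lemma there is a minimal member $\Lev_{F(v)}(F)$, and this $v$ is Geoffroy minimal.
\end{proof}

\section{Asymptotic structure of strong level sets}\label{sec:level}

We now consider nonempty sets $D_n\subset X$ and maps $F_n:D_n\to\K$, where $F_n$ is ordered by $C_n$. A \emph{multiweight} is a finite tuple $\bw=(w_1,\dots,w_k)$ of elements of $\inte C^+$. It is \emph{rational} if all the $w_i$ lie in $\Q^q$. We set
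\[
\sigma_A(\bw):=\sum_{i=1}^k\sigma_A(w_i),\qquad
\Phi_n^{\bw}(u):=\begin{cases}\sigma_{F_n(u)}(\bw)&\text{if }u\in D_n,\\+\infty&\text{otherwise.}\end{cases}
\]
We also fix an enumeration $\zeta_1,\zeta_2,\dots$ of $\Q^q\cap\inte C^+$. The following growth condition is in force in Sections \ref{sec:level} and \ref{sec:stab}.

\begin{hypA}
For each $w\in\inte C^+$ there are $a,b>0$ such that $\sigma_{F_n(u)}(w)\ge a\|F_n(u)\|-b$ for all large $n$ and all $u\in D_n$.
\end{hypA}

\subsection{The level convergence}

\begin{definition}[Level convergence]
The level graph of $F_n$ is
\[
E_n:=\{(u,A)\in D_n\times\K\mid F_n(u)\preceq_nA\}.
\]
We say that $\{F_n\}$ level converges to $E$ if $E_n$ PK-converges to $E$ in $X\times\K$. The fibre of $E$ at $u$ is $E(u):=\{A\mid(u,A)\in E\}$. The set $E$ is closed, and it may be empty.
\end{definition}

\noindent In a separable metric space, every sequence of sets has a PK-convergent subsequence (see \cite[Proposition 4.15 and Theorem 8.5]{DAL93}). Hence \emph{every sequence $\{F_n\}$ has a level convergent subsequence}. The whole sequence converges as soon as all these subsequences have the same limit.

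A sequence $u_n\in D_n$, indexed by an infinite subset of $\N$, is called \emph{admissible for $u$} if $u_n\to u$ and $\sup_n\|F_n(u_n)\|<\infty$. Let $\Lambda$ be the upper limit of the graphs $\{(u,F_n(u))\mid u\in D_n\}$. Its fibre $\Lambda(u)$ consists of the cluster points of $F_n(u_n)$ along sequences admissible for $u$. By $(A)$,
\begin{equation}\label{eq:bound}
\sigma_B(w)\ge a\|B\|-b\qquad\text{for all }(u,B)\in\Lambda .
\end{equation}

\begin{lemma}[Properties of the level limit]\label{lem:level}
Assume that $\{F_n\}$ level converges to $E$, and let $u\in X$.
\begin{itemize}
\item[$(a)$] If $A\in E(u)$, there are $u_n\in D_n$ and $t_n\to0$ with $u_n\to u$ and $F_n(u_n)\preceq_nA+t_ne$ for all large $n$. Such a recovery sequence is admissible. Conversely, its existence along a subsequence implies $A\in E(u)$.
\item[$(b)$] $A\in E(u)$ if and only if $B\preceq A$ for some $B\in\Lambda(u)$.
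\item[$(c)$] For every multiweight $\bw$, the functions $\Phi_n^{\bw}$ $\Gamma$-converge to $\Phi^{\bw}(u):=\inf_{A\in E(u)}\sigma_A(\bw)$.
\item[$(d)$] Let $s_1,s_2,\dots$ be real numbers. If for each $k$ some $B_k\in E(u)$ satisfies $\sigma_{B_k}(\zeta_i)\le s_i+1/k$ for all $i\le k$, then some $B\in\Lambda(u)$ satisfies $\sigma_B(\zeta_i)\le s_i$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Take $(u_n,A_n)\in E_n$ tending to $(u,A)$ and apply Lemma \ref{lem:cones}$(b)$. Since $\zeta_1\in C_n^+$ eventually, $\sigma_{F_n(u_n)}(\zeta_1)$ is bounded above, and $(A)$ gives admissibility. For the converse, note that $(u_n,A+t_ne)\in E_n$ and $\Ls E_n=E$.

$(b)$ If $A\in E(u)$, take a cluster point $B$ of the values along a recovery sequence and use Lemma \ref{lem:cones}$(c)$. The converse follows from Lemma \ref{lem:cones}$(d)$ and from $(a)$.

$(c)$ A recovery sequence for $A\in E(u)$ shows that the upper $\Gamma$-limit at $u$ is at most $\sigma_A(\bw)$. Now let $u_n\to u$ with $\ell:=\liminf\Phi_n^{\bw}(u_n)<+\infty$. A subsequence realizing $\ell$ is admissible by $(A)$. Hence $\ell=\sigma_B(\bw)$ for some $B\in\Lambda(u)\subset E(u)$.

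$(d)$ By $(b)$ we may take $B_k\in\Lambda(u)$. These sets are bounded by \eqref{eq:bound} with $w=\zeta_1$. As $\Lambda(u)$ is closed, any cluster point has the required property.
\end{proof}

\noindent Let us locate the Gamma-cone convergence in this picture. Let $C_n=C$. Following \cite{LAR25}, $\{F_n\}$ \emph{Gamma-cone converges at $u$} if there is a nonempty set $P\subset Z$ such that:
\begin{itemize}
\item for all $u_n\in D_n$ with $u_n\to u$ and all $t>0$, one has $P-te\preceq F_n(u_n)$ eventually;
\item there are $u_n^\star\in D_n$ with $u_n^\star\to u$ such that, for all $t>0$, one has $F_n(u_n^\star)\preceq P+te$ eventually.
\end{itemize}
The sequential version in \cite{LAR25} adds a compactness condition on the domains, which we treat separately in Section \ref{sec:stab}.

\begin{theorem}[Characterization of the Gamma-cone convergence]\label{th:gammacone}
Let $C_n=C$. Assume that the $F_n$ have convex values and level converge to $E$, and that $E(u)\ne\emptyset$. Consider the following assertions:
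\begin{itemize}
\item[$(i)$] $\{F_n\}$ Gamma-cone converges at $u$;
\item[$(ii)$] $E(u)$ has a least element for $\preceq$;
\item[$(iii)$] $\Phi^{(w_1,\dots,w_k)}(u)=\sum_i\Phi^{w_i}(u)$ for every multiweight.
\end{itemize}
Then $(i)\Rightarrow(ii)\Leftrightarrow(iii)$. All three are equivalent if there are $a,b>0$ such that
\begin{equation}\label{eq:strong}
\{(a\|F_n(v)\|-b)e\}\preceq F_n(v)\qquad\text{for all $n$ and all }v\in D_n .
\end{equation}
\end{theorem}

\begin{proof}
Assume $(i)$. The sequence $u_n^\star$ is admissible by $(A)$, and a cluster point $B\in\Lambda(u)$ of its values satisfies $P\subset B+C$. Let $B'\in\Lambda(u)$. Completing a subsequence which defines $B'$ with the terms $u_n^\star$, we get $B'\subset\cl(P+C)\subset B+C$. By Lemma \ref{lem:level}$(b)$, $B$ is least in $E(u)$.

Lemma \ref{lem:level}$(c)$ gives $(ii)\Rightarrow(iii)$. Under $(iii)$, an element of $E(u)$ which minimizes $\sum_{i\le k}\sigma_A(\zeta_i)$ up to $1/k$ minimizes each term up to $1/k$. Lemma \ref{lem:level}$(d)$ then provides a convex $B\in\Lambda(u)$ with $\sigma_B(\zeta_i)\le\Phi^{\zeta_i}(u)$ for all $i$. It is least by \eqref{eq:sep}.

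Finally, assume \eqref{eq:strong} and let $P$ be least in $E(u)$. A recovery sequence for $P$ serves as $u_n^\star$. Suppose that $u_n\to u$ and that $P-te\not\preceq F_n(u_n)$ along a subsequence, for some $t>0$. Since $P-te\preceq\{se\}$ for large $s$, this subsequence is admissible by \eqref{eq:strong}. A cluster point $B$ of its values satisfies $P\preceq B$, which contradicts Lemma \ref{lem:cones}$(d)$.
\end{proof}

\subsection{The scalarization principle}

By Lemma \ref{lem:level}$(c)$, the scalar limits only detect the convex hull of $E(u)$. We now show that nothing is lost for local energies. Locality is expressed as follows.

\begin{hypL}
There is a compact metric space $T$, and there are sets $F_n(u,V)\in\K_c$, defined for $u\in D_n$ and Borel $V\subset T$, such that $F_n(u,T)=F_n(u)$ and the following hold.
\begin{itemize}
\item[$(L_1)$] \emph{Additivity.} $F_n(u,V)\subset C_n$, and $\mu^w_{n,u}(V):=\sigma_{F_n(u,V)}(w)$ defines a finite signed measure for each $w\in Z$.
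\item[$(L_2)$] \emph{Joining.} Let $\{u_n\}$ and $\{v_n\}$ be admissible for $u$, with the same index set. Let $K\subset U\subset T$, with $K$ compact and $U$ open. Then there are $z_n\in D_n$ and $t_n\to0$ such that $z_n\to u$ and, for all Borel $V\subset T$,
\[
F_n(z_n,V)\preceq_nF_n(u_n,V\cap U)+F_n(v_n,V\setminus K)+t_ne .
\]
\item[$(L_3)$] \emph{One diffuse competitor.} If $u$ has an admissible sequence, then it has one, $\{y_n\}_{n\in\N}$, such that
$\lim_{r\to0}\limsup_n\|F_n(y_n,\mathbb B_r(x))\|=0$ for all $x\in T$, where $\mathbb B_r(x)$ is the open ball in $T$.
\end{itemize}
\end{hypL}

\noindent Condition $(L_2)$ is a set-valued form of the fundamental estimate of $\Gamma$-convergence. The sequence in $(L_3)$ need not be optimal in any sense, and other sequences are free to concentrate.

\begin{proposition}[Convexity of the fibres]\label{prop:convex}
Assume $(A)$ and $(L)$, and let $\{F_n\}$ level converge to $E$. If $A,B\in E(u)$ and $0<\theta<1$, then $\theta A+(1-\theta)B\in E(u)$.
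\end{proposition}

\begin{proof}
Let $\{u_n\}$ and $\{v_n\}$ be recovery sequences for $A$ and $B$, and take $\{y_n\}$ from $(L_3)$. Fix $k\ge1$ and put $\eta=1/(4k)$. Below, $i$ ranges over $1,\dots,k$.

\smallskip\noindent\textbf{Step 1. Limit measures.} For large $n$ we have $\zeta_i\in C_n^+$. The measures $\mu^{\zeta_i}_{n,u_n}$, $\mu^{\zeta_i}_{n,v_n}$ and $\mu^{\zeta_i}_{n,y_n}$ are then nonnegative, with bounded masses. Along a subsequence they converge weakly$^*$ on $T$ to measures $\alpha_i$, $\beta_i$ and $\gamma_i$. We have
\[
\alpha_i(T)\le\sigma_A(\zeta_i),\qquad\beta_i(T)\le\sigma_B(\zeta_i),
\]
and $\gamma_i$ charges no point, by $(L_3)$.

\smallskip\noindent\textbf{Step 2. Splitting $T$.} Let $\nu=\sum_i(\alpha_i+\beta_i)$, and let $P$ be the countable set of points charged by $\nu$. Lyapunov's theorem states that a nonatomic measure with values in a finite-dimensional space has convex range (see \cite[Theorem 5.5]{RUD91}). It provides a Borel set $Y\subset T\setminus P$ such that
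\[
\alpha_i(Y)=\theta\,\alpha_i(T\setminus P),\qquad\beta_i(Y)=\theta\,\beta_i(T\setminus P)\qquad\text{for all }i .
\]
Choose a compact set $K$ and an open set $U$ with $K\subset Y\subset U$ and $\nu(U\setminus K)<\eta$. Choose a finite set $P_0\subset P$ with $\nu(P\setminus P_0)<\eta$. Since $\gamma_i(P_0)=0$, there are open sets $U_1,U_2,O_1,O_2$ such that
\[
K\subset U_1,\quad\overline{U_1}\subset U_2,\quad\overline{U_2}\subset U,\qquad
P_0\subset O_1,\quad\overline{O_1}\subset O_2,\quad\gamma_i(\overline{O_2})<\eta .
\]

\smallskip\noindent\textbf{Step 3. Joining twice.} Apply $(L_2)$ to $\{u_n\}$, $\{v_n\}$ and $\overline{U_1}\subset U_2$. The resulting sequence $\{z_n\}$ is admissible for $u$, by $(A)$. Apply $(L_2)$ again, to $\{y_n\}$, $\{z_n\}$ and $\overline{O_1}\subset O_2$, and call the result $\{z_n'\}$. We use the second estimate with $V=T$ and the first one with $V=T\setminus\overline{O_1}$. This gives
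\[
\sigma_{F_n(z_n')}(\zeta_i)\le\mu^{\zeta_i}_{n,y_n}(\overline{O_2})+\mu^{\zeta_i}_{n,u_n}(\overline{U_2})+\mu^{\zeta_i}_{n,v_n}\big(T\setminus(O_1\cup U_1)\big)+o(1).
\]
The three sets on the right are closed. The last one is contained in the union of $T\setminus(P\cup Y)$, $P\setminus P_0$ and $Y\setminus K$. Therefore
\begin{align*}
\limsup_n\sigma_{F_n(z_n')}(\zeta_i)&\le\eta+\big(\alpha_i(Y)+\eta\big)+\big((1-\theta)\beta_i(T\setminus P)+2\eta\big)\\
&\le\theta\sigma_A(\zeta_i)+(1-\theta)\sigma_B(\zeta_i)+1/k .
\end{align*}
In particular, $\{z_n'\}$ is admissible for $u$, and a cluster point $B_k\in\Lambda(u)$ of its values obeys the same bounds. As $k$ is arbitrary, Lemma \ref{lem:level}$(d)$ yields $B'\in\Lambda(u)$ with $\sigma_{B'}\le\sigma_{\theta A+(1-\theta)B}$ on $\Q^q\cap\inte C^+$. The set $B'$ is convex, so $B'\preceq\theta A+(1-\theta)B$ by \eqref{eq:sep}. Lemma \ref{lem:level}$(b)$ completes the proof.
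\end{proof}

\noindent We can now prove our main result.

\begin{theorem}[Scalarization principle]\label{th:main}
Assume $(A)$ and $(L)$. Then $\{F_n\}$ level converges if and only if $\{\Phi_n^{\bw}\}$ $\Gamma$-converges for every rational multiweight $\bw$. In this case the $\Gamma$-limit $\Phi^{\bw}$ exists for every multiweight, and the level limit is given by
\begin{equation}\label{eq:main}
E(u)=\{A\in\K\mid\sigma_A(\bw)\ge\Phi^{\bw}(u)\text{ for all }\bw\},\qquad u\in X .
\end{equation}
It suffices to use rational multiweights in \eqref{eq:main}.
\end{theorem}

\begin{proof}
Suppose that $\{F_n\}$ level converges to $E$. Lemma \ref{lem:level}$(c)$ gives the existence of all the $\Gamma$-limits and the inclusion $\subset$ in \eqref{eq:main}. Let $A\in\K$ satisfy $\sigma_A(\bw)\ge\Phi^{\bw}(u)$ for all rational $\bw$. Then $E(u)\neq\emptyset$, and by Proposition \ref{prop:convex} the set
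\[
S_k:=\big\{\big(\sigma_B(\zeta_i)-\sigma_A(\zeta_i)\big)_{i\le k}\ \big|\ B\in E(u)\big\}\subset\R^k
\]
is convex for each $k$. Suppose that it misses $(-\infty,1/k)^k$. By separation, there are $\lambda_i\ge0$ with sum $1$ such that
\[
\sum_{i\le k}\lambda_i\big(\sigma_B(\zeta_i)-\sigma_A(\zeta_i)\big)\ge1/k\qquad\text{for all }B\in E(u).
\]
All members of $E(u)$ lie in $C$, by $(L_1)$ and Lemma \ref{lem:level}$(b)$, so $\sigma_B(\zeta_i)\ge0$. We may therefore replace the $\lambda_i$ by slightly larger positive rationals and keep the lower bound $1/(2k)$. For the rational multiweight $\bw=(\lambda_1\zeta_1,\dots,\lambda_k\zeta_k)$ we obtain $\Phi^{\bw}(u)\ge\sigma_A(\bw)+1/(2k)$, a contradiction. Thus $S_k$ meets $(-\infty,1/k)^k$ for every $k$. Lemma \ref{lem:level}$(d)$ and \eqref{eq:sep} give $B\in\Lambda(u)$ with $B\preceq A$, whence $A\in E(u)$.

Conversely, suppose that the $\Gamma$-limits exist for all rational multiweights. These limits, as well as $(A)$ and $(L)$, are inherited by subsequences. By the first part, all level convergent subsequences have the same limit. Hence the whole sequence level converges.
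\end{proof}

\noindent If the $F_n$ are single-valued, then $\Phi_n^{(w_1,\dots,w_k)}=\Phi_n^{w_1+\dots+w_k}$, so ordinary weighted sums suffice. In that case we obtain a statement about scalar $\Gamma$-limits alone.

\begin{corollary}[Minimax formula for $\Gamma$-limits]\label{cor:minimax}
Let $C_n=C=\R^q_+$, and let $F_n=\{(J_n^1,\dots,J_n^q)\}$ satisfy $(L)$. Assume that $\sum_i\lambda_iJ_n^i$ $\Gamma$-converges to $\Phi^\lambda$ for all $\lambda\in(0,\infty)^q$. Let $\psi:\R^q\to\R$ be continuous, nondecreasing in each variable and coercive on $\R^q_+$. Then, with all functionals extended by $+\infty$ outside $D_n$,
\[
\big(\Gamma\text{-}\lim_n\psi(J_n^1,\dots,J_n^q)\big)(u)=\inf\{\psi(z)\mid\langle\lambda,z\rangle\ge\Phi^\lambda(u)\text{ for all }\lambda\in(0,\infty)^q\}.
\]
In particular, $\ \Gamma\text{-}\lim_n\max_iJ_n^i=\sup\{\Phi^\lambda\mid\lambda_i>0,\ \sum_i\lambda_i=1\}$.
\end{corollary}

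\begin{proof}
Here $(A)$ follows from $J_n^i\ge0$, and $\Lambda(u)$ consists of singletons. The proof of Lemma \ref{lem:level}$(c)$ identifies the $\Gamma$-limit as $\inf\{\psi(z)\mid\{z\}\in E(u)\}$, and \eqref{eq:main} applies. For $\psi(z)=\max_iz_i$, it is enough to consider the points $z=(t,\dots,t)$.
\end{proof}

\section{Stability results under perturbation of the cone}\label{sec:stab}

We turn to the problems $\SOP(F_n,C_n,D_n)$. We use the following equicoercivity condition, which is weaker than the Kuratowski pair condition of \cite{LAR25}.

\begin{hypK}
Every sequence $u_n\in D_n$, indexed by an infinite set and such that $\sup_n\|F_n(u_n)\|<\infty$, has a convergent subsequence.
\end{hypK}

\noindent Let $\pi(u,A):=A$. The \emph{upper image} of the $n$-th problem is $\pi(E_n)$, the family of heights whose level set is nonempty. Under the domination property, it is the upper set generated by the minimal values. The \emph{limit problem} is $\SOP(\pi,C,E)$. It is again a set-valued optimization problem, but a decision now consists of a point $u$ together with a choice of $A\in E(u)$.

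\begin{theorem}[External and internal stability]\label{th:stab}
Assume $(A)$ and $(K)$, and let $\{F_n\}$ level converge to $E$.
\begin{itemize}
\item[$(a)$] The upper images $\pi(E_n)$ PK-converge to $\pi(E)$.
\item[$(b)$] The limit problem has the domination property.
\item[$(c)$] If $u_n\in\REff(F_n,C_n,D_n)$ and $\sup_n\|F_n(u_n)\|<\infty$, then $\{(u_n,F_n(u_n))\}$ is relatively compact and its cluster points belong to $\REff(\pi,C,E)$.
\item[$(d)$] Suppose that each $\SOP(F_n,C_n,D_n)$ has the domination property, and let $(u,A)\in\GEff(\pi,C,E)$. Then there is a relatively compact sequence $u_n\in\GEff(F_n,C_n,D_n)$ with $F_n(u_n)\to A$ in $\tau^C$. Each of its cluster points $v$ satisfies $(v,A)\in\GEff(\pi,C,E)$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Clearly $\pi(E)\subset\Li\pi(E_n)$. If $(u_n,A_n)\in E_n$ and $A_n\to A$ along a subsequence, then $\{u_n\}$ has a cluster point $u$ by $(A)$ and $(K)$, and $(u,A)\in E$.

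$(b)$ We first check that the closed set $\{(v,B)\in\Lambda\mid B\preceq A\}$ is compact for each $A\in\K$. Let $(v_j,B_j)$ be a sequence in it. The $B_j$ are bounded by \eqref{eq:bound}. Each $(v_j,B_j)$ is within $1/j$ of the graph of some $F_{n_j}$, with $n_j$ increasing, so $(K)$ yields a convergent subsequence. Proposition \ref{prop:dom} thus applies to $\SOP(\pi,C,\Lambda)$. By Lemma \ref{lem:level}$(b)$, $\Lambda\subset E$ and every element of $E$ is dominated by an element of $\Lambda$. Hence minimal elements of $\Lambda$ are minimal in $E$, and $(b)$ follows.

$(c)$ Relative compactness follows from $(K)$. Let $(u_n,F_n(u_n))\to(u,A)$ along a subsequence, so that $(u,A)\in E$. Suppose that $B+te\preceq A$ for some $(v,B)\in E$ and $t>0$, and let $\{v_n\}$ be a recovery sequence for $(v,B)$. By Lemma \ref{lem:cones}$(d)$,
\[
F_n(v_n)+te\preceq_nB+(t+o(1))e\preceq_nF_n(u_n)+o(1)e .
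\]
Thus $F_n(v_n)\prec_nF_n(u_n)$ for large $n$ in the subsequence, a contradiction.

$(d)$ Let $\{v_n\}$ be a recovery sequence for $(u,A)$, and choose Geoffroy minimal points $u_n$ with $F_n(u_n)\preceq_nF_n(v_n)$. By $(A)$ and $(K)$, the sequence $\{(u_n,F_n(u_n))\}$ is relatively compact. Any cluster point $(v,B)$ lies in $E$ and satisfies $B\preceq A$, by Lemma \ref{lem:cones}$(c)$. Minimality gives $B\approx A$, so $(v,A)\in\GEff(\pi,C,E)$. Since every cluster point of $F_n(u_n)$ is equivalent to $A$, Lemma \ref{lem:cones}$(b)$ for the cone $C$ gives the convergence in $\tau^C$.
\end{proof}

\begin{remark}
Assertion $(c)$ does not hold in general with $\GEff$ in place of $\REff$, as shown by $F_n(u)=\{(-u/n,u)\}$ on $[0,1]$ with $C_n=\R^2_+$. Proposition \ref{prop:exact} gives a class of problems for which it does.
\end{remark}

\noindent Level convergence is also necessary for stability, and the limit problem is uniquely determined.

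\begin{theorem}[Necessary and sufficient condition for stability]\label{th:converse}
Under $(A)$ and $(K)$, the following assertions are equivalent:
\begin{itemize}
\item[$(i)$] $\{F_n\}$ level converges to some $E$;
\item[$(ii)$] the upper images of $F_n+G$ PK-converge for every bounded continuous $G:X\to\K$;
\item[$(iii)$] the upper images of $F_n+\varphi e$ PK-converge for every bounded continuous $\varphi:X\to\R$.
\end{itemize}
If $(L)$ holds, they are also equivalent to:
\begin{itemize}
\item[$(iv)$] $\{\Phi_n^{\bw}\}$ $\Gamma$-converges for every rational multiweight $\bw$.
\end{itemize}
Moreover, let $D\subset X$ and let $F:D\to\K$ have a closed level graph, with $\inf_D\sigma_{F(\cdot)}(w)>-\infty$ for some $w\in\inte C^+$. If the limit in $(iii)$ is, for every $\varphi$, the closure of the upper image of $F+\varphi e$, then $E$ is the level graph of $F$.
\end{theorem}

\begin{proof}
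Assume $(i)$. The maps $F_n+G$ satisfy $(A)$ and $(K)$. They level converge to
\[
E^G:=\{(u,A)\mid B+G(u)\preceq A\text{ for some }B\in E(u)\}.
\]
Indeed, $E^G$ is contained in the lower limit of their level graphs, by Lemma \ref{lem:level}$(a)$ and Lemma \ref{lem:cones}$(d)$. For the upper limit, let $F_n(u_n)+G(u_n)\preceq_nA_n$ with $(u_n,A_n)\to(u,A)$ along a subsequence. Then $\{u_n\}$ is admissible, and a cluster point $B$ of $F_n(u_n)$ satisfies $B+G(u)\preceq A$. Theorem \ref{th:stab}$(a)$ now gives $(ii)$, which contains $(iii)$.

We next prove a uniqueness statement. Let $E,E'\subset X\times\K$ be closed sets whose fibres are upper sets, and on which $\sigma_A(w)$ is bounded below for some $w\in\inte C^+$. We claim that $E=E'$ if $\cl\pi(E^{\varphi e})=\cl\pi(E'^{\varphi e})$ for all $\varphi$. Let $(u,A)\in E$ and $\varphi_j=j\min\{1,\dist(\cdot,u)\}$. Since $A\in\pi(E^{\varphi_je})$, there are $(v_j,B_j)\in E'$ with $A_j:=B_j+\varphi_j(v_j)e\to A$. The lower bound on $\sigma_{B_j}(w)$ shows that $\varphi_j(v_j)$ is bounded, so $v_j\to u$. As $(v_j,A_j)\in E'$, we get $(u,A)\in E'$. The claim follows by symmetry.

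Under $(iii)$, the claim applies to any two subsequential level limits, which proves $(i)$. Applied to $E$ and the level graph of $F$, it proves the last assertion. The equivalence with $(iv)$ is Theorem \ref{th:main}.
\end{proof}

\noindent Consequently, if some nonempty fibre $E(u)$ has no least element, then no map $F$ as above reproduces the asymptotic upper images, whichever notion of convergence one adopts.

\section{Applications to set-valued integral functionals}\label{sec:energies}

\subsection{Four classes of energies}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $T=\overline\Omega$ and $X=L^p(\Omega;\R^m)$. We consider the following domains $D_n$ and reference densities $h_n(s,\xi)$. The notation for $BV$ and $SBV$ is that of \cite{AFP00}.
\begin{itemize}
\item[(I)] \emph{Bulk energies:} $1<p<\infty$, $D_n=g_n+W_0^{1,p}(\Omega;\R^m)$ with $g_n\to g$ in $W^{1,p}$, and $h_n=|\xi|^p$.
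\item[(II)] \emph{Linear growth:} $p=1$, $D_n=W^{1,1}(\Omega;\R^m)$, and $h_n=|s|+|\xi|$.
\item[(III)] \emph{Free discontinuities:} $1<p<\infty$, $D_n=\{u\in SBV(\Omega;\R^m)\mid|u|\le1,\ \nabla u\in L^p,\ \mathcal H^{d-1}(J_u)<\infty\}$, and $h_n=|\xi|^p$.
\item[(IV)] \emph{Phase fields:} $p=m=1$, $D_n=\{u\in H^1(\Omega)\mid0\le u\le1\}$, and $h_n=\varepsilon_n|\xi|^2+s^2(1-s)^2/\varepsilon_n$ with $\varepsilon_n\to0^+$.
\end{itemize}
Let $L_n(x,s,\xi)$ and $M_n(x,s,s',\nu)=M_n(x,s',s,-\nu)$ be Borel maps into $\K_c$ whose values are contained in $C_n$. We assume that, for some $c_0,c_1>0$,
\[
c_0h_n(s,\xi)-c_1\le|z|\le c_1(1+h_n(s,\xi))\ \text{ for }z\in L_n(x,s,\xi),\qquad c_0\le|z|\le c_1\ \text{ for }z\in M_n(x,s,s',\nu).
\]
Note that only the norm is required to be coercive, not each criterion. We define
\[
F_n(u,V):=\int_{V\cap\Omega}L_n(x,u,\nabla u)\,dx+\int_{V\cap J_u}M_n(x,u^+,u^-,\nu_u)\,d\mathcal H^{d-1},
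\]
the second term being present only in case (III). These are Aumann integrals \cite{AUM65}, so the support function of an integral is the integral of the support functions.

\begin{theorem}[Validity of the hypotheses]\label{th:classes}
Conditions $(A)$, $(K)$, $(L_1)$ and $(L_2)$ hold in all four cases. Condition $(L_3)$ holds in case {\rm(I)}, and in the other cases when $d\ge2$. In these situations Theorems \ref{th:main}, \ref{th:stab} and \ref{th:converse} all apply.
\end{theorem}

\begin{proof}
\textbf{Step 1. Growth and compactness.} Let $H_n(u,V)=\int_{V\cap\Omega}(1+h_n(u,\nabla u))\,dx$, to which $\mathcal H^{d-1}(V\cap J_u)$ is added in case (III). Then $\|F_n(u,V)\|\le c_1H_n(u,V)$. For $w\in\inte C^+$ and large $n$, Lemma \ref{lem:cones}$(a)$ gives
\[
\sigma_{F_n(u)}(w)\ge c\big(c_0H_n(u,T)-(c_0+c_1)|\Omega|\big).
\]
This proves $(A)$ and shows that $\|F_n(u_n)\|$ is bounded exactly when $H_n(u_n,T)$ is. Condition $(L_1)$ is clear. Condition $(K)$ follows from the compactness theorems in $W^{1,p}$, in $BV$ and in $SBV$ \cite[Theorems 3.23, 4.7 and 4.8]{AFP00}, and from that of Modica \cite{MOD87}. These theorems also show that the limit of an admissible sequence lies in $g+W_0^{1,p}$, in $BV$, in $D_n$ and in $BV(\Omega;\{0,1\})$, respectively.

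\smallskip\noindent\textbf{Step 2. Joining.} If $K=\emptyset$, take $z_n=v_n$. Otherwise, choose $\delta>0$ with $\{x\in T\mid\dist(x,K)\le\delta\}\subset U$. Given an integer $N$ and $1\le j\le N$, put
\[
\chi_j=\min\{1,(j-N\dist(\cdot,K)/\delta)^+\},\qquad R_j=\{x\in\Omega\mid(j-1)\delta/N\le\dist(x,K)\le j\delta/N\},
\]
and $z^j=\chi_ju_n+(1-\chi_j)v_n\in D_n$. We have
\[
|\nabla z^j|\le|\nabla u_n|+|\nabla v_n|+(N/\delta)|u_n-v_n| .
\]
In case (III), $J_{z^j}\subset J_{u_n}\cup J_{v_n}$ up to an $\mathcal H^{d-1}$-null set. Each point lies in at most two of the sets $R_j$. In cases (I)--(III) it follows that
\[
\sum_{j}H_n(z^j,R_j)\le c\big(1+N^p\|u_n-v_n\|_p^p\big),
\]
with $c$ independent of $n$ and $N$. We take $N=N_n\to\infty$ so slowly that the right-hand side stays bounded. In case (IV) we take $N_n=\lceil1/\varepsilon_n\rceil$. Since $s^2(1-s)^2$ is Lipschitz on $[0,1]$ and $|u_n-v_n|\le1$, we get
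\[
\sum_jH_n(z^j,R_j)\le c\big(1+(\varepsilon_nN_n^2+1/\varepsilon_n)\|u_n-v_n\|_1\big)=o(N_n).
\]
In all cases there are indices $j_n$ such that $z_n:=z^{j_n}$ satisfies $H_n(z_n,R_{j_n})\to0$. Clearly $z_n\to u$. The set $\Omega\setminus R_{j_n}$ is the disjoint union of an open subset of $U$, on which $z_n=u_n$, and an open set disjoint from $K$, on which $z_n=v_n$. By additivity, by the inclusion of all values in $C_n$ and by Lemma \ref{lem:cones}$(b)$, condition $(L_2)$ holds with $t_n=c_1H_n(z_n,R_{j_n})/\rho$.

\smallskip\noindent\textbf{Step 3. Diffuse competitors.} It suffices to find $y_n\to u$ in $D_n$ such that $H_n(y_n,\cdot)$ converges weakly$^*$ on $T$ to a measure which charges no point. In case (I), take $y_n=u+g_n-g$. In case (III), take $y_n=u$; points are $\mathcal H^{d-1}$-null when $d\ge2$.

In case (II), there are smooth $y_n\to u$ with $\int_\Omega|\nabla y_n|\to|Du|(\Omega)$ \cite[Theorem 3.9]{AFP00}. In case (IV), the Modica--Mortola theorem \cite{MOD87} gives $y_n\to u$ with $\int_\Omega h_n(y_n,\nabla y_n)\to\frac13|Du|(\Omega)$, and we may truncate $y_n$ to $[0,1]$. In both cases the corresponding lower bound holds on every open subset of $\Omega$. Together with the convergence of the total masses, this shows that $H_n(y_n,\cdot)$ converges to the sum of an absolutely continuous measure and a multiple of $|Du|$. Finally, $|Du|$ vanishes on $\mathcal H^{d-1}$-null sets \cite[Lemma 3.76]{AFP00}, hence on points when $d\ge2$.
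\end{proof}

\begin{remark}
Only countably many scalar limits are needed. For random energies, almost sure $\Gamma$-convergence of each scalarization therefore implies almost sure level convergence.
\end{remark}

\subsection{Integral representation and homogenization}

Consider case (I) with $L_n=L_n(x,\xi)$. For large $n$, the scalar integrands $\sigma_{L_n(x,\xi)}(\bw)$ lie between $c|\xi|^p-c'$ and $c'(1+|\xi|^p)$. We apply the scalar compactness theorem \cite[Theorem 12.5]{BDF98} and a diagonal argument. Along a subsequence there are Carath\'eodory functions $f^{\bw}$ such that
\begin{equation}\label{eq:scalar}
\Gamma(L^p)\text{-}\lim_n\int_U\sigma_{L_n(x,\nabla u)}(\bw)\,dx=\int_Uf^{\bw}(x,\nabla u)\,dx
\end{equation}
for all rational $\bw$, all open $U\subset\Omega$ and all $u\in W^{1,p}(\Omega;\R^m)$. If $L_n(x,\xi)=L(nx,\xi)$, with $L$ being $\mathbb Z^d$-periodic in its first variable, then \eqref{eq:scalar} holds for the whole sequence and every $\bw$, with
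\[
f^{\bw}(\xi)=\inf_{N\ge1}\ \inf_{\phi\in W_0^{1,p}((0,N)^d;\R^m)}\ N^{-d}\int_{(0,N)^d}\sigma_{L(y,\xi+\nabla\phi)}(\bw)\,dy,
\]
where $N$ runs over the integers \cite[Theorem 14.5]{BDF98}. We define the effective Lagrangian by
\[
\mathcal L(x,\xi):=\{S\in\K_c\mid\sigma_S(\bw)\ge f^{\bw}(x,\xi)\text{ for all rational }\bw\}.
\]

\begin{theorem}[Integral representation]\label{th:rep}
If \eqref{eq:scalar} holds, then $\{F_n\}$ level converges. A pair $(u,A)$ belongs to the limit $E$ if and only if $u\in g+W_0^{1,p}$ and there is a measurable map $S:\Omega\to\K_c$ with $\|S(\cdot)\|\in L^1(\Omega)$ such that
\[
S(x)\in\mathcal L(x,\nabla u(x))\ \text{ a.e.}\qquad\text{and}\qquad\int_\Omega S(x)\,dx\preceq A .
\]
\end{theorem}

\begin{proof}
For rational $\bw$, the functions $\Phi_n^{\bw}$ $\Gamma$-converge to $\int_\Omega f^{\bw}(x,\nabla u)\,dx$ on $g+W^{1,p}_0$, and to $+\infty$ elsewhere. The lower bound comes from \eqref{eq:scalar} and Step 1 above. For the upper bound, we use Step 2 to join a recovery sequence for \eqref{eq:scalar} to $u+g_n-g$, with $U=\Omega$ and a compact set $K\subset\Omega$. The joined sequence lies in $D_n$, and its extra cost is at most $c\int_{\Omega\setminus K}(1+|\nabla u|^p)\,dx+o(1)$. We then let $K$ exhaust $\Omega$. Theorem \ref{th:main} now gives the level convergence, and the ``if'' part follows from \eqref{eq:main} by integration.

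Let $(u,A)\in E$, with a recovery sequence $\{u_n\}$. Along a subsequence, $H_n(u_n,\cdot)$ converges weakly$^*$ to a measure $\lambda$, and $\mu^w_{n,u_n}$ converges weakly$^*$ to a measure $\mu^w$ for every $w\in\Q^q$. The relations
\[
|\mu^w-\mu^{w'}|\le c_1|w-w'|\lambda,\qquad\mu^{w+w'}\ge\mu^w+\mu^{w'},\qquad\mu^{tw}=t\mu^w\quad(t\in\Q_+)
\]
pass to the limit. They also pass to the densities $s(x,w)$ and $\ell(x)$ of the absolutely continuous parts of $\mu^w$ and $\lambda$. Hence, for a.e.\ $x$, the function $s(x,\cdot)$ extends to the support function of a set $S(x)\in\K_c$ with $\|S(x)\|\le c_1\ell(x)$. The map $S$ is measurable because each $s(\cdot,w)$ is.

As $\mu^{\zeta_i}\ge0$, we have $\int_\Omega s(x,\zeta_i)\,dx\le\mu^{\zeta_i}(T)\le\sigma_A(\zeta_i)$ for all $i$. Thus $\int_\Omega S\preceq A$ by \eqref{eq:sep}. For a rational multiweight $\bw$ and an open ball $U\Subset\Omega$, \eqref{eq:scalar} gives
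\[
\int_Uf^{\bw}(x,\nabla u)\,dx\le\liminf_n\sum_i\mu^{w_i}_{n,u_n}(U)\le\sum_i\mu^{w_i}(\overline U).
\]
Differentiation of measures yields $f^{\bw}(x,\nabla u(x))\le\sigma_{S(x)}(\bw)$ a.e. There are countably many such $\bw$, so $S(x)\in\mathcal L(x,\nabla u(x))$ a.e.
\end{proof}

\noindent We now specialize to periodic conductors. Let $C_n=C$, $m=1$, $p=2$, $D_n=D=g+H_0^1(\Omega)$ and
\begin{equation}\label{eq:cond}
F_n(u)=\int_\Omega|\nabla u|^2\,\Theta(nx)\,dx,
\end{equation}
where $\Theta:\R^d\to\K_c$ is Borel, bounded and $\mathbb Z^d$-periodic, with $\Theta(y)\subset e+C$. Then \eqref{eq:strong} holds, and the whole sequence level converges to some $E$. The homogenization formula reduces to the cell problem. Thus, for $u\in D$ and $a=\sigma_{\Theta(\cdot)}(\bw)$,
\[
\Phi^{\bw}(u)=\int_\Omega Q_a(\nabla u)\,dx,\qquad Q_a(\xi):=\min_{\phi\in H^1_{\rm per}}\int_{(0,1)^d}a\,|\xi+\nabla\phi|^2\,dy .
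\]
For these energies the solution sets converge exactly.

\begin{proposition}[Convergence of the solution sets]\label{prop:exact}
For \eqref{eq:cond}, both $\GEff(F_n,C,D)$ and $\REff(F_n,C,D)$ PK-converge in $L^2(\Omega)$ to
$\mathcal M:=\{u\mid(u,A)\in\GEff(\pi,C,E)\text{ for some }A\}$.
\end{proposition}

\begin{proof}
Relaxed minimal points have uniformly bounded values, because $F_n(g)\prec F_n(u)$ once $\|\nabla u\|_2$ exceeds a constant independent of $n$. Let $u_n$ be relaxed minimal, with $(u_n,F_n(u_n))\to(u,A)$ along a subsequence. Let $(v,B)\in E$ satisfy $B\preceq A$, and let $\{v_n\}$ be a recovery sequence for it. The parallelogram law and \eqref{eq:sep} give
\[
F_n\Big(\frac{u_n+v_n}2\Big)+\frac14\|\nabla(u_n-v_n)\|_2^2\,e\preceq\frac12F_n(u_n)+\frac12F_n(v_n)\preceq F_n(u_n)+o(1)e .
\]
Relaxed minimality forces $\|\nabla(u_n-v_n)\|_2\to0$. Hence $v=u$ and $F_n(v_n)\to A$, so that $A\preceq B$. This proves $\Ls\REff(F_n,C,D)\subset\mathcal M$.

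The strong level sets of $F_n$ are bounded, closed and convex in $H^1$, hence compact in $L^2$. By Proposition \ref{prop:dom}, Theorem \ref{th:stab}$(d)$ applies to any $(v,B)\in\GEff(\pi,C,E)$. It gives Geoffroy minimal points $u_n$ such that every cluster point $(u,A)$ of $(u_n,F_n(u_n))$ has $A\approx B$. The first part of the proof shows that $u=v$. Thus $u_n\to v$, and $\mathcal M\subset\Li\GEff(F_n,C,D)$.
\end{proof}

\noindent In spite of this stability, the Gamma-cone limit exists only in a degenerate situation.

\begin{theorem}[Rigidity of the Gamma-cone convergence]\label{th:rigid}
Let $d=2$. The sequence \eqref{eq:cond} Gamma-cone converges at every point of $D$ if and only if there are $\Theta_0\in\K_c$ and a positive function $a$ such that $\Theta(y)\approx a(y)\Theta_0$ for a.e.\ $y$.
\end{theorem}

\begin{proof}
If $\Theta\approx a\Theta_0$, then $\Phi^{\bw}(u)=\sigma_{\Theta_0}(\bw)\int_\Omega Q_a(\nabla u)\,dx$ is additive in the weights, and Theorem \ref{th:gammacone} applies.

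Conversely, assume Gamma-cone convergence on $D$. Fix $i$, and put $a=\sigma_{\Theta(\cdot)}(\zeta_1)$ and $b=\sigma_{\Theta(\cdot)}(\zeta_i)$. Both functions lie between positive constants. It suffices to prove that $b/a$ is a.e.\ constant. Indeed, by \eqref{eq:sep}, the sets $\Theta(y)/a(y)$ are then all equivalent for $y$ outside a null set.

\smallskip\noindent\textbf{Step 1. A common corrector.} The quadratic form $Q=Q_{a+b}-Q_a-Q_b$ is nonnegative. By Theorem \ref{th:gammacone}, $\int_\Omega Q(\nabla u)\,dx=0$ for all $u\in D$. Taking differences, the same holds for all $u\in H_0^1(\Omega)$, and so $Q=0$. Therefore, for each $\xi$, the minimizer $\phi$ of the cell problem for $a+b$ also solves the cell problems for $a$ and for $b$. The function $U=\xi\cdot y+\phi$ satisfies
\[
\operatorname{div}(a\nabla U)=\operatorname{div}(b\nabla U)=0\quad\text{in }\R^2 .
\]
The mean flux $j=\int_{(0,1)^2}a\nabla U\,dy$ depends linearly on $\xi$, and $\xi\cdot j=Q_a(\xi)>0$ for $\xi\neq0$. We can thus choose $\xi$ so that $j=(1,\sqrt2)$. Let $\perp$ denote the rotation by $\pi/2$. There are $V,W\in H^1_{\rm loc}(\R^2)$ with $\nabla V=a\nabla U^\perp$ and $\nabla W=b\nabla U^\perp$, and $V-j^\perp\cdot y$ is periodic.

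\smallskip\noindent\textbf{Step 2. Global coordinates.} We use an argument from the theory of $\sigma$-harmonic maps (see Alessandrini and Nesi \cite{ANE01}). The facts on quasiconformal maps can be found in \cite[Chapters 3 and 5]{AIM09}. The map $\Psi=(U,V)$ satisfies $\det D\Psi=a|\nabla U|^2$ and $|D\Psi|^2=(1+a^2)|\nabla U|^2$. It is therefore quasiregular, and in particular continuous. By Stoilow's factorization, it is a quasiconformal homeomorphism of the plane followed by an entire function. Moreover, $\Psi$ differs by a bounded function from a linear map of determinant $\xi\cdot j>0$, so it is proper and has degree one. The entire function is then a polynomial of degree one, and $\Psi$ is a quasiconformal homeomorphism of $\R^2$. Consequently $\det D\Psi>0$ a.e., the maps $\Psi$ and $\Psi^{-1}$ preserve null sets, and $W=\omega\circ\Psi$ for some $\omega\in H^1_{\rm loc}(\R^2)$, with the chain rule valid a.e.

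\smallskip\noindent\textbf{Step 3. Periodicity.} The chain rule reads
\[
(b/a)\nabla V=\nabla W=\partial_1\omega(\Psi)\nabla U+\partial_2\omega(\Psi)\nabla V .
\]
Since $\nabla U$ and $\nabla V$ are independent a.e., we get $\partial_1\omega=0$. Hence $b/a=\psi(V)$ a.e., for a bounded measurable function $\psi$ on $\R$. For $k\in\mathbb Z^2$ we have $V(y+k)=V(y)+j^\perp\cdot k$, while $b/a$ is periodic. As $\Psi$ preserves null sets, it follows that $\psi(t+j^\perp\cdot k)=\psi(t)$ for a.e.\ $t$. These periods are dense in $\R$, so $\psi$ is a.e.\ constant, and so is $b/a$.
\end{proof}

\noindent For every other planar coefficient $\Theta$, some nonempty fibre of $E$ has no least element. By Theorem \ref{th:converse}, the additional decision variable in the limit problem cannot be avoided.

\subsection{Sharpness of the scalarization principle}

Our first example shows that $(L_3)$ cannot be dropped, and that the restriction $d\ge2$ in case (III) is necessary.

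\begin{example}
Consider case (III) with $\Omega=(-1,1)$, $m=1$, $p=2$, $C_n=C=\R^2_+$ and $e=(1,1)$. Let
\[
F_n(u)=\Big\{e\int_{-1}^1|u'|^2dx+\sum_{x\in J_u}\gamma(nx)\Big\},
\]
where $\gamma$ is a $1$-periodic step function with the two values $(2,3)$ and $(3,2)$. Define $\tilde F_n$ in the same way from a step function which takes, in addition, the value $(\frac52,\frac52)$. For both sequences, the weighted sums $\Gamma$-converge to
\[
\langle w,e\rangle\int_{-1}^1|u'|^2dx+\min\{\langle w,(2,3)\rangle,\langle w,(3,2)\rangle\}\,\#J_u
\]
on their common domain. Indeed, this functional is a lower semicontinuous minorant, and it is recovered by a piecewise affine change of variables which moves each jump by at most $1/n$.

Let $u$ be the characteristic function of $(0,1)$. Any sequence admissible for $u$ eventually has a jump, since $u\notin H^1$. Hence the fibre at $u$ of any subsequential level limit of $\{F_n\}$ contains $\{(2,3)\}$ and $\{(3,2)\}$, but not their midpoint. For $\{\tilde F_n\}$ it contains the midpoint as well. The sequence which alternates between $F_n$ and $\tilde F_n$ thus has all its scalar $\Gamma$-limits, but it does not level converge.
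\end{example}

\noindent Single weights characterize the order on convex sets, by \eqref{eq:sep}. The second example shows that they do not determine the limit, and that no bound on the length of the multiweights is possible, even for $Z=\R^2$.

\begin{example}
Fix $k\ge1$. Consider \eqref{eq:cond} with $\Omega=(0,1)$, $g(x)=x$, $C=\R^2_+$ and $e=(1,1)$. Choose distinct unit vectors $w_0,\dots,w_k\in\inte C^+$. Choose positively $1$-homogeneous functions $\psi_0,\dots,\psi_k$ whose restrictions to the unit circle are smooth and have disjoint supports, with $\psi_j(w_j)=1$. Let $B$ be the unit disc centred at $(3,3)$. Its boundary has positive curvature. Hence, for small $\eta>0$ and each $s\in\{\pm1\}^{k+1}$, the function $\sigma_B+\eta\sum_js_j\psi_j$ is the support function of a set $A_s\in\K_c$ contained in $e+C$.

Let $\Theta^\pm$ be periodic step functions taking, in equal proportions, the values $A_s$ with $\prod_js_j=\pm1$. In dimension one, $\Phi^{\bw}(u)$ is $\int_0^1|u'|^2dx$ times the harmonic mean of $\sigma_{\Theta(\cdot)}(\bw)$. If $\bw$ has at most $k$ entries, some $\psi_j$ vanishes at all of them. Changing the sign of $s_j$ then shows that $\Theta^+$ and $\Theta^-$ give the same $\Gamma$-limit. For $\bw=(w_0,\dots,w_k)$, however, the reciprocals of the two harmonic means differ by
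\[
2^{-k}\sum_s\frac{s_0\cdots s_k}{\sigma_B(\bw)+\eta(s_0+\dots+s_k)} .
\]
The sum is a finite difference of order $k+1$ of $t\mapsto1/t$ on $(0,\infty)$, so it is not zero. The harmonic mean equals $\min\Phi^{\bw}=\inf_{A\in\pi(E)}\sigma_A(\bw)$. The two limit problems therefore have different upper images and, by Theorem \ref{th:stab}$(b)$, different minimal values.
\end{example}

\section{Conclusion and open questions}\label{sec:conclusion}

For local set-valued energies, a limit problem always exists along a subsequence, and it is computed from scalar $\Gamma$-limits. Under equicoercivity, the existence of these scalar limits is equivalent to the stability of the upper images. As for the questions raised in \cite{LAR25}, Theorems \ref{th:stab} and \ref{th:converse} treat the perturbation of the cone for compact values in finite dimension and a pointed limit cone. In the same setting, a nonempty limit problem automatically has Geoffroy minimal solutions and the domination property.\\

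\noindent We used the finite dimension of $Z$ to extract convergent subsequences of values. We do not know which form the principle takes for unbounded values, or in the general normed spaces of \cite{GLA22,LAR25}.\\

\noindent The proof of Theorem \ref{th:rigid} is planar. In dimension $d\ge3$, the same question amounts to deciding whether two periodic isotropic conductivities with the same correctors must be proportional. This is related to the realizability problem of Briane \textit{et al.} \cite{BMT13}.\\

\noindent Finally, it would be of interest to describe the effective Lagrangians $\mathcal L$ which can be obtained by mixing finitely many prescribed set-valued materials.

\end{document}
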